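# A Minimax Theorem for Weighted Model Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that weighted-$\mathcal H_2$ model reduction controls the optimal weighted-$\mathcal H_\infty$ error. Fix a stable SISO system, a stable rational weight and $0<\delta\le1$. Suppose that for every input spectrum of unit power, some stable model of order $r$ has weighted root-mean-square error at most $\gamma$. Then a single stable model of order $O\big((r/\delta)\log(2r/\delta)\big)$ has weighted-$\mathcal H_\infty$ error at most $(1+\delta)\gamma$. The order bound does not depend on the system or the weight, and it is optimal up to the logarithm. We give an application to controller reduction and a multivariable version with two-sided weights, in which the order also depends polynomially on the numbers of inputs and outputs. The results concern existence; no bound on running time is claimed.

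## 1 Introduction

Let a stable single-input/single-output (SISO) system be given by
$$
\mathbf E\dot{\mathbf x}(t)=\mathbf A\mathbf x(t)+\mathbf b\,u(t),\qquad y(t)=\mathbf c^T\mathbf x(t),
$$
with real coefficients, $\mathbf E$ nonsingular, and $n$ states. We identify it with its transfer function $G(s)=\mathbf c^T(s\mathbf E-\mathbf A)^{-1}\mathbf b$. Let $\Sigma_r$ be the set of real, stable, strictly proper transfer functions of order at most $r$. Model reduction replaces $G$ by a member of $\Sigma_r$ with $r\ll n$.

### 1.1 Weighted model reduction

Let $W\ne0$ be a real, stable, proper rational weight. The two standard measures of the error of a model $H$ are
$$
\|G-H\|_{\mathcal H_2(W)}=\|(G-H)W\|_{\mathcal H_2}\qquad\text{and}\qquad\|(G-H)W\|_{\mathcal H_\infty}.
$$

**A motivating example: controller reduction.** Suppose that $G$ is a controller stabilizing a plant $P$, and put $W=P/(1+PG)$. A stable controller $H$ also stabilizes $P$ if
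$$
\|(G-H)W\|_{\mathcal H_\infty}<1; \tag{1}
$$
see [1]. Anić, Beattie, Gugercin and Antoulas [2] start from (1), but their optimality conditions and their algorithm W-IRKA address the weighted-$\mathcal H_2$ error. The same substitution is made in [4]. It works well in their experiments. Yet a single $\mathcal H_2$ error cannot bound an $\mathcal H_\infty$ error, since rescaling the frequency changes the first and preserves the second. We ask whether the whole family of weighted-$\mathcal H_2$ problems can do so.

Call $V$ a *shaping filter* if it is real, rational, stable and strictly proper, with $\|V\|_{\mathcal H_2}=1$. Taking suprema over shaping filters, define
$$
e_2(r)=\sup_V\ \inf_{H\in\Sigma_r}\|G-H\|_{\mathcal H_2(WV)},
$$
$$
e_\infty(r)=\inf_{H\in\Sigma_r}\ \sup_V\|G-H\|_{\mathcal H_2(WV)}=\inf_{H\in\Sigma_r}\|(G-H)W\|_{\mathcal H_\infty}.
$$
In $e_2(r)$ the model is chosen after the input spectrum is known. In $e_\infty(r)$ one model must serve all inputs. Clearly $e_2(r)\le e_\infty(r)$. The set $\Sigma_r$ is not convex, and the ratio of these numbers can be arbitrarily large (Section 3.1). A nearly linear increase of the order closes the gap.

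**Theorem 1.** *There is an absolute constant $C$ such that, for all $G$ and $W$ as above, all $r\ge1$ and all $0<\delta\le1$,*
$$
e_\infty(m)\le(1+\delta)\,e_2(r)\qquad\text{whenever}\qquad m\ge C\,\frac r\delta\,\log\frac{2r}\delta . \tag{2}
$$

The orders of $G$ and $W$, the damping of their poles and the dynamic range of $W$ do not enter (2). The weight may vanish on the imaginary axis and at infinity. This uniformity matters for controller reduction, where $W$ typically has at least as many states as $G$.

### 1.2 Earlier work

The weighted-$\mathcal H_2$ theory of [12, 2, 4] gives first-order conditions for a fixed weight. Weighted balanced truncation [6] and interpolatory $\mathcal H_\infty$ reduction [7] aim at the uniform error, but provide no comparison with the optimum that is uniform in the system and the weight. The quasi-convex relaxation of [17] admits an antistable part, whose removal increases the error. Exact $\mathcal H_\infty$ reduction is NP-hard even for $W=1$ [10].

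For approximation from a linear space, equality of the minimax error and the largest weighted least-squares error underlies Lawson's algorithm [13]. For discrete rational approximation, Zhang, Yang, Yang and Zhang [20] show that a linearized least-squares dual is exact precisely under Ruttan's condition. They impose no stability constraint. We know of no earlier minimax theorem for stable models that holds uniformly in the system and the weight.

## 2 From weighted-$\mathcal H_2$ models to a weighted-$\mathcal H_\infty$ model

A standard minimax argument produces many models of order $r$ whose mean-square error is small at every frequency. The work lies in merging them into one stable model of low order. Section 2.1 leads to a merged model of low order that may be unstable. Stabilizing it by Nehari's theorem in the norm defined by $W$ would bring in the order of $W$. Sections 2.2 and 2.3 construct a substitute weight of low order.

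We move to the unit disk $\mathbb D$, with boundary $\mathbb T$, by $z=(1-s)/(1+s)$. *Stable* then means having no poles in $\overline{\mathbb D}$. A rational vector or matrix has *degree* at most $D$ if it is a polynomial vector or matrix of degree at most $D$, divided by a scalar polynomial of degree at most $D$. Degree is subadditive under sums and products, and is unchanged by taking adjoints on $\mathbb T$. For a column it equals the McMillan degree. An $\ell\times\ell$ matrix of degree $D$ has McMillan degree at most $\ell D$, and its inverse has degree at most $\ell D$.

We write $\mathcal P_a[F]$ for the Poisson integral of $F$ at $a\in\mathbb D$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. All random variables take finitely many values. In Sections 2.1 and 2.2, $q$ is a random polynomial
$$
q(z)=\prod_{i=1}^r(1-\bar y_iz),\qquad y_i\in\mathbb D. \tag{3}
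$$

We use four classical results.

- **Spectral factorization** [16]. A rational matrix $M$ that is finite and positive definite on $\mathbb T$ equals $\Theta\Theta^*$ there, where $\Theta$ and $\Theta^{-1}$ are rational and stable and $\deg\Theta\le\deg M$.
- **Nehari's theorem for rational functions** [11]. Let $F$ be a rational column without poles on $\mathbb T$, and let $\gamma>\operatorname{dist}_{L^\infty}(F,H^\infty)$. Then some stable rational $X$ satisfies $\deg X\le\deg F$ and $\|F-X\|_\infty\le\gamma$.
- **The corona theorem** [15, 18]. Let $a_1,\dots,a_k\in H^\infty$ satisfy $0<c_0\le\sum|a_j|^2\le1$ in $\mathbb D$. Then $\sum a_jb_j=1$ for some $b_j\in H^\infty$, with $\sum|b_j|^2$ bounded in terms of $c_0$ alone.
- **Uniform sampling.** Let $Q$ be a random real polynomial of degree at most $D$ in two variables, and take $k\ge2$ independent samples. Except with probability at most $(CkD)^2e^{-k/512}$, the fraction of samples positive at $a$ is within $1/4$ of $\Pr\{Q(a)>0\}$, simultaneously for all $a$. This is the Vapnik–Chervonenkis inequality [5, Theorem 12.5] combined with Warren's bound on sign patterns [19].

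### 2.1 A common denominator

The first lemma cancels the random poles by multipliers that are close to $1$ on average. Its determinant argument is modeled on the scaling theorems of Barthe [3] and Forster [8].

**Lemma 2.** *Let $d\ge r$ and $0<\theta<1-r/(d+1)$. There are positive trigonometric polynomials $K$ of degree at most $d$, and $K_q$ of degree at most $d-r$, such that $w_q=|q|^2K_q/K$ satisfies*
$$
0\le w_q\le1,\qquad \mathbb E\,w_q\ge\theta\qquad\text{on }\mathbb T .
$$

**Proof.** Let $D_j(\nu)$ be the Gram determinant of $1,z,\dots,z^j$ in $L^2(\nu)$, with $D_{-1}=1$. For finite measures $\nu$ that dominate normalized arc length, put
$$
\Phi(\nu)=\mathbb E\log D_{d-r}(|q|^2\nu)-\theta\log D_d(\nu).
$$
The ratio $D_j/D_{j-1}$ is the least squared norm of a monic polynomial of degree $j$. It is nonincreasing in $j$, because multiplication by $z$ is an isometry. Hence $\log D_{d-r}\ge\theta_0\log D_d$, where $\theta_0=1-r/(d+1)$.

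Also $D_d(\nu)\ge\nu(\mathbb T)$, and the finitely many $|q|$ are bounded away from zero on $\mathbb T$. Therefore $\Phi(\nu)-(\theta_0-\theta)\log\nu(\mathbb T)$ is bounded below. By weak-$*$ compactness, $\Phi$ has a minimizer $\nu$.

With norms in $L^2(\nu)$, and $u$ ranging over polynomials, set
$$
K(z)=\max_{\deg u\le d,\ \|u\|=1}|u(z)|^2,\qquad K_q(z)=\max_{\deg u\le d-r,\ \|qu\|=1}|u(z)|^2 .
$$
These are sums of squared moduli of orthonormal polynomials, so they have the stated degrees. The definitions give $|q|^2K_q\le K$. Adding a mass $t\ge0$ to $\nu$ at $z\in\mathbb T$ changes $\Phi$ by
$$
\mathbb E\log\big(1+t|q(z)|^2K_q(z)\big)-\theta\log\big(1+tK(z)\big).
$$
The derivative at $t=0$ is nonnegative, which means that $\mathbb E\,w_q(z)\ge\theta$. $\square$

### 2.2 A cut-off of low degree

The multipliers $w_q$ can be very small near a cluster of poles, and Lemma 2 does not bound $\mathcal P_a[\log(1/w_q)]$. We need a second family for which these integrals are controlled. For $y,v\in\mathbb D$, let $b_v(z)=(z-v)/(1-\bar vz)$ and
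$$
u_{y,v}(z)=1-\overline{b_v(y)}\,b_v(z)=\frac{(1-|v|^2)(1-\bar yz)}{(1-\bar yv)(1-\bar vz)} . \tag{4}
$$
On $\overline{\mathbb D}$ we have $|u_{y,v}|\le2$ and $\operatorname{Re}u_{y,v}>0$.

**Lemma 3.** *Let $\mu$ be a finitely supported measure of mass $r$ on $\mathbb D$. There are a set $\mathcal N\subset\mathbb D$ of at most $32r$ points and, for each $y\in\mathbb D$, a nonempty subset $\mathcal N(y)$ of at most four points, such that for every $a\in\mathbb D$,*
$$
\mu\Big\{y:\ \max_{v\in\mathcal N(y)}|u_{y,v}(a)|<c\Big\}\le\frac14 .
$$

**Proof.** Give $\mathbb T$ length $1$. We use two trees: the dyadic arcs, and their rotations by $1/3$. Every arc of length $\lambda$ lies in an arc of one of the trees of length at most $6\lambda$. This is the one-third trick [14]; it holds because generation-$j$ endpoints of different trees are at least $2^{-j}/3$ apart.

For a vertex $I$ of either tree, let $v_I$ be $1-|I|$ times its midpoint. In each tree, let $I(y)$ be the arc containing the direction of $y$ with $|I|/2<1-|y|\le|I|$. Assign any fixed direction to $0$.

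In each tree, place the mass $\mu(\{y\})$ at $I(y)$. Repeatedly mark a deepest vertex whose remaining subtree has mass above $1/8$, and remove the mass of that subtree. This happens fewer than $8r$ times. Then mark the root, and all least common ancestors of pairs of marked vertices. At most $16r$ vertices are marked.

Each connected component of unmarked vertices has original mass at most $1/8$, because deepest vertices were chosen. It has one marked neighbor above it. It has at most one below it, since otherwise it would contain a least common ancestor of two marked vertices.

Let $\mathcal N$ consist of the points $v_I$ for all marked $I$. To form $\mathcal N(y)$, take from each tree the point of $I(y)$ if that vertex is marked. Otherwise take the points of the marked neighbors of its component.

Fix $a$. Discard those $y$ for which $I(y)$ and $I(a)$ lie in the same unmarked component in at least one tree. Their mass is at most $1/4$. For any other $y$, in both trees, the path from $I(y)$ to $I(a)$ contains a vertex $I$ with $v_I\in\mathcal N(y)$.

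Recall that $|1-\bar ya|$ is comparable, with absolute constants, to the largest of $1-|y|$, $1-|a|$ and the angular distance between $y$ and $a$. So in one tree the least common ancestor of $I(y)$ and $I(a)$ has length at most $C|1-\bar ya|$. Take the vertex $I$ from that tree. It lies within this ancestor and contains $I(y)$ or $I(a)$. If it contains $I(y)$, then
$$
|1-\bar yv_I|\le C|I|\le C(1-|v_I|^2),\qquad|1-\bar v_Ia|\le C|1-\bar ya|,
$$
and (4) gives $|u_{y,v_I}(a)|\ge c$. The other case follows because $|u_{y,v}(a)|$ is symmetric in $y$ and $a$. $\square$

**Lemma 4.** *There are a linear space $\mathcal X\subset C(\mathbb T)$ of dimension at most $Cr^4$, and rational functions $0<\chi_q\le\psi_q\le1$ on $\mathbb T$, such that:*

1. *$\deg\chi_q\le8r$;*
2. *$\psi_qu/|q|^2\in\mathcal X$ for each value of $q$ and each trigonometric polynomial $u$ of degree at most $r$;*
3. *for each $a\in\mathbb D$, we have $\mathcal P_a[\log(1/\chi_q)]\le1$ with probability at least $3/4$.*

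**Proof.** Apply Lemma 3 to the expected counting measure of the points $y_i$ in (3). With $c$ from that lemma, put $\kappa=\lceil64r^2/c^2\rceil$. On $\mathbb T$ define
$$
U_y=\frac1{16}\sum_{v\in\mathcal N(y)}|u_{y,v}|^2,\qquad
\chi_q=\prod_{i=1}^r\frac{\kappa U_{y_i}}{1+\kappa U_{y_i}},\qquad
\psi_q=\prod_{i=1}^r\big(1-(1-U_{y_i})^\kappa\big).
$$
We have $0<U_y\le1$ and $(1-U_y)^\kappa\le(1+\kappa U_y)^{-1}$. Thus $0<\chi_q\le\psi_q\le1$. Property 1 follows from $\deg U_y\le8$.

Let $A=\prod_{v\in\mathcal N}|1-\bar vz|^2$. By (4), $AU_y$ is $|1-\bar yz|^2$ times a trigonometric polynomial of degree at most $|\mathcal N|-1$. Since $1-(1-U)^\kappa$ is divisible by $U$, the function $A^{\kappa r}\psi_qu/|q|^2$ is a trigonometric polynomial of degree at most $\kappa r|\mathcal N|\le Cr^4$. This proves property 2.

Fix $a$. The expected number of $y_i$ in the exceptional set of Lemma 3 is at most $1/4$. So with probability at least $3/4$, every $y=y_i$ has some $v\in\mathcal N(y)$ with $|u_{y,v}(a)|\ge c$. Put $\sigma=4/\sqrt\kappa$. Since $\operatorname{Re}u_{y,v}>0$,
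$$
1+\frac1{\kappa U_y}\le1+\frac{\sigma^2}{|u_{y,v}|^2}\le\Big|1+\frac\sigma{u_{y,v}}\Big|^2 .
$$
The logarithm of the last expression is harmonic on $\overline{\mathbb D}$, and is at most $2\sigma/c$ at $a$. Summing over $i$ gives $\mathcal P_a[\log(1/\chi_q)]\le2r\sigma/c\le1$. $\square$

### 2.3 An averaging theorem

The mean of many stable systems of order $r$ can have arbitrarily high order. We show that a stable system of nearly linear order matches this mean, at every frequency, to within a fraction of the standard deviation. The estimate is pointwise, so it can be multiplied by any weight.

**Theorem 5.** *Let $g$ be a random stable $\mathbb C^\ell$-valued rational function with finitely many values, each of degree at most $r$. Let $\eta>0$ and $0<\delta\le1$, and put*
$$
g_0=\mathbb E\,g,\qquad S=\mathbb E\,(g-g_0)(g-g_0)^*+\eta I .
$$
*There is a stable rational $h$ of degree at most $C(\ell^2r/\delta)\log(2\ell r/\delta)$ such that*
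$$
(h-g_0)(h-g_0)^*\preceq\delta S\qquad\text{on }\mathbb T.
$$

**Proof.** Write $|x|_A^2=x^*A^{-1}x$, so that $xx^*\preceq tA$ is equivalent to $|x|_A^2\le t$. It suffices to find a stable $h$ with
$$
|h-g_0|_S^2\le C\ell,\qquad\deg h\le C\ell r\log(2\ell r). \tag{5}
$$
Indeed, apply (5) to the average of $N=\lceil C\ell/\delta\rceil$ independent copies of $g$, with $\eta/N$ in place of $\eta$. This is Maurey's averaging device. It replaces $r$ by $Nr$ and $S$ by $S/N$, and yields the theorem.

Write $g=p/q$ with $q$ as in (3). Let $C_0$ be a large absolute constant, chosen in Steps 2 and 4, and set
$$
\Lambda=C_0\ell^3r^4,\qquad L=\lceil\log(1+\Lambda^2)\rceil\ge2,\qquad d=Lr .
$$
Take $w=w_q$ from Lemma 2 with $\theta=1-1/L$. Take $\chi=\chi_q$ and $\psi=\psi_q$ from Lemma 4.

*Step 1: a center that may be unstable.* On $\mathbb T$ define
$$
R=\frac{\mathbb E(wg)}{\mathbb E\,w},\qquad f=g-R,\qquad M=\mathbb E(wff^*)+\eta I .
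$$
Each of $w$, $wg$ and $wgg^*$ is a trigonometric polynomial of degree at most $d$ divided by the same $K$. Hence $R$ and $M$ have degree at most $Cd$. Since $\mathbb E(wf)=0$,
$$
M+(\mathbb E\,w)(R-g_0)(R-g_0)^*=\mathbb E\big[w(g-g_0)(g-g_0)^*\big]+\eta I\preceq S .
$$
Using $\mathbb E\,w\ge1/2$, and taking traces for the last two estimates, we get
$$
M\preceq S,\qquad|R-g_0|_S^2\le2,\qquad\mathbb E|f|_S^2\le\ell+2\le3\ell,\qquad\mathbb E\big(w|f|_M^2\big)\le\ell . \tag{6}
$$

*Step 2: a uniform bound after the cut-off.* We have $f=[\,I\ \ {-R}\,]\binom pq/q$. By property 2 of Lemma 4, all values of the random function $\psi|f|_S^2$ therefore lie in one space of continuous functions, of dimension $D\le(\ell+1)^2\dim\mathcal X$.

Choose Fekete points $z_1,\dots,z_D$ for this space, that is, points maximizing the modulus of the evaluation determinant of a basis. By Cramer's rule, every $F$ in the space satisfies $\max_{\mathbb T}|F|\le\sum_i|F(z_i)|$. For $C_0$ large enough, (6) gives
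$$
\mathbb E\max_{\mathbb T}\psi|f|_S^2\le3\ell D\le\Lambda/8 .
$$
Call $g$ *tame* if this maximum is at most $\Lambda$. Then $g$ is tame with probability at least $7/8$, and
$$
\chi ff^*\preceq\Lambda S\quad\text{on }\mathbb T\text{ for tame }g. \tag{7}
$$

*Step 3: analytic multipliers.* Define
$$
M_g=M+\Lambda^{-2}\chi ff^*,\qquad\varphi_g=1+|f|_{M_g}^2/\ell .
$$
With $x=|f|_M^2$, the rank-one inversion formula gives
$$
|f|_{M_g}^2=\frac{x}{1+\Lambda^{-2}\chi x}\le\min\{x,\ \Lambda^2/\chi\}.
$$
Hence $\chi\varphi_g\le1+\min\{x/\ell,\Lambda^2\}$. The logarithm of the right side is at most $x/\ell$ and also at most $L$. Consequently
$$
\log\varphi_g\le\log(1/\chi)+B_g,\qquad B_g=wx/\ell+(1-w)L\ge0 .
$$
By (6) and the choice of $\theta$, we have $\mathbb E\,B_g\le2$ on $\mathbb T$. So for each $a\in\mathbb D$, $\mathcal P_a[B_g]\le16$ with probability at least $7/8$.

For tame $g$, let $\alpha_g$ be a spectral factor of $1/\varphi_g$. Then $|\alpha_g(a)|^2=\exp(-\mathcal P_a[\log\varphi_g])$. For other $g$, put $\alpha_g=0$. In both cases $\deg\alpha_g\le C\ell d$, $|\alpha_g|\le1$ in $\mathbb D$, and
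$$
|\alpha_gf|_{M_g}^2\le\ell\quad\text{on }\mathbb T . \tag{8}
$$
Tameness, the bound on $\mathcal P_a[B_g]$, and property 3 of Lemma 4 fail with total probability at most $1/8+1/8+1/4$. Therefore
$$
\Pr\big\{|\alpha_g(a)|^2>e^{-18}\big\}\ge\tfrac12\qquad\text{for each }a\in\mathbb D . \tag{9}
$$

*Step 4: a weight of low degree.* After clearing denominators, the event in (9) is a polynomial inequality of degree at most $C\ell d\le C\Lambda^2$ in $\operatorname{Re}a$ and $\operatorname{Im}a$. By uniform sampling, there are values $g_1,\dots,g_k$ of $g$, with $k\le C_1\log\Lambda$, such that
$$
\tfrac14e^{-18}\le\frac1k\sum_{j=1}^k|\alpha_j(a)|^2\le1\qquad\text{for all }a\in\mathbb D. \tag{10}
$$
Here the subscript $j$ refers to $g_j$. The constant $C_1$ does not depend on $C_0$, so we may fix $C_0$ large enough that $k\le\Lambda$. Put
$$
M_*=M+\Lambda^{-2}\sum_{j:\ g_j\text{ tame}}\chi_jf_jf_j^* .
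$$
By (6) and (7), $M_*\preceq2S$. Also $M_*\succeq M_{g_j}$ for each tame $g_j$. The sum equals
$$
[\,I\ \ {-R}\,]\Big(\sum_{j:\ g_j\text{ tame}}\chi_j\tbinom{g_j}1\tbinom{g_j}1^{*}\Big)[\,I\ \ {-R}\,]^*,
$$
and the middle factor has degree at most $10kr$. Thus $\deg M_*\le C(d+kr)\le CrL$.

*Step 5: restoring stability.* By (10) and the corona theorem, there are $b_j\in H^\infty$ with $k^{-1/2}\sum\alpha_jb_j=1$ and $\sum|b_j|^2\le C$. The function
$$
h_0=k^{-1/2}\sum_j\alpha_jb_jg_j
$$
belongs to $H^\infty$, and $h_0-R=k^{-1/2}\sum_jb_j\alpha_jf_j$. By (8) and the Cauchy–Schwarz inequality, almost everywhere on $\mathbb T$,
$$
|h_0-R|_{M_*}\le\sqrt{\ell/k}\,\sum_j|b_j|\le C\sqrt\ell .
$$

Factor $M_*=\Theta\Theta^*$. The last inequality says that $\Theta^{-1}R$ lies within $C\sqrt\ell$ of $\Theta^{-1}h_0\in H^\infty$. Nehari's theorem gives a stable rational $X$ with
$$
\|\Theta^{-1}R-X\|_\infty\le C\sqrt\ell,\qquad\deg X\le\ell\deg M_*+\deg R .
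$$
Then $h=\Theta X$ is stable and has degree at most $C\ell rL$. Moreover
$$
|h-R|_S^2\le2|h-R|_{M_*}^2\le C\ell .
$$
Together with (6) and $L\le C\log(2\ell r)$, this proves (5). $\square$

**Corollary 6.** *Let $G,H_1,\dots,H_T$ be real, stable, proper SISO systems, with each $H_i$ of order at most $r$. For all $\varepsilon>0$ and $0<\delta\le1$ there is a real, stable, proper $h$ of order at most $C(r/\delta)\log(2r/\delta)$ such that, at every frequency,*
$$
|G-h|\le(1+\delta)\Big(\frac1T\sum_{i=1}^T|G-H_i|^2\Big)^{1/2}+\varepsilon .
$$

**Proof.** Apply Theorem 5 to a uniformly chosen $H_i$, with $\eta=\varepsilon^2$. Let $\sigma^2=\mathbb E|g-g_0|^2$. Then
$$
|G-h|\le|G-g_0|+\sqrt\delta\,\sigma+\varepsilon\le\sqrt{1+\delta}\,\big(|G-g_0|^2+\sigma^2\big)^{1/2}+\varepsilon ,
$$
and $|G-g_0|^2+\sigma^2=\mathbb E|G-g|^2$. The bound is invariant under $z\mapsto\bar z$. It is therefore preserved when $h(z)$ is replaced by the real system $\frac12\big(h(z)+\overline{h(\bar z)}\big)$, which at most doubles the order. $\square$

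### 2.4 A reweighting algorithm and the proof of Theorem 1

We obtain the models $H_i$ from finitely many weighted-$\mathcal H_2$ problems. The procedure is a Lawson-type iteration with the multiplicative update of Freund and Schapire [9].

Fix $0<t<1$. For $\zeta\in\mathbb T$, let $\mu_\zeta$ be the average of the Poisson measures of $t\zeta$ and $t\bar\zeta$. On the imaginary axis, a finite convex combination of such measures has an even, positive, rational density. It therefore equals $|V(\imath\omega)|^2d\omega/2\pi$ for some shaping filter $V$.

> **Algorithm 1. Reweighted $\mathcal H_2$ reduction**
>
> Given $G$, $W$, $r$, a level $\gamma$, parameters $t$, $\tau$, $T$, and nodes $\zeta_1,\dots,\zeta_J\in\mathbb T$:
>
> 1. Set $\lambda_j=1/J$ for all $j$.
> 2. For $i=1,\dots,T$:
>    - (a) Form the shaping filter $V_i$ of $\sum_j\lambda_j\mu_{\zeta_j}$.
>    - (b) Find $H_i\in\Sigma_r$ with $\|G-H_i\|_{\mathcal H_2(WV_i)}\le\gamma$, and put $E_i=(G-H_i)W$.
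>    - (c) Multiply each $\lambda_j$ by $\exp(\tau|E_i(t\zeta_j)|^2)$, and normalize so that $\sum_j\lambda_j=1$.
> 3. Merge $H_1(tz),\dots,H_T(tz)$ by Corollary 6.

**Proof of Theorem 1.** Let $\gamma>e_2(r)$, so that step (b) is always possible, and let $\varepsilon>0$.

Each $\mu_\zeta$ has density at least $(1-t)/(1+t)$ with respect to normalized arc length. Hence all possible $E_i$ lie in a ball of $H^2(\mathbb D)$ that depends only on $t$ and $\gamma$. The functions $\zeta\mapsto|E_i(t\zeta)|^2$ are therefore equicontinuous and have a common bound $B$, whatever the nodes. Choose the nodes so that the maximum of any average of these functions exceeds its maximum over the nodes by at most $\varepsilon$.

Write $x_{ij}=|E_i(t\zeta_j)|^2$. Since $|E_i|^2$ is subharmonic and $E_i$ is real, step (b) gives $\sum_j\lambda_jx_{ij}\le\gamma^2$ for the current $\lambda$. For $0\le x\le B$ we have $e^{\tau x}\le1+\tau e^{\tau B}x$. So each round multiplies $\sum_j\exp(\tau\sum_ix_{ij})$ by at most $\exp(\tau e^{\tau B}\gamma^2)$. This quantity starts at $J$, whence
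$$
\max_j\frac1T\sum_{i=1}^Tx_{ij}\le e^{\tau B}\gamma^2+\frac{\log J}{\tau T}.
$$
Take $\tau$ small and then $T$ large. We obtain $T^{-1}\sum_i|E_i(t\zeta)|^2\le\gamma^2+2\varepsilon$ for all $\zeta\in\mathbb T$. Corollary 6, applied to $G(tz)$ and the $H_i(tz)$, gives a real stable $h$ of order at most $C(r/\delta)\log(2r/\delta)$ with
$$
|G(t\zeta)-h(\zeta)|\,|W(t\zeta)|\le\beta:=(1+\delta)\sqrt{\gamma^2+2\varepsilon}+\varepsilon\|W\|_{\mathcal H_\infty}.
$$

Next we remove the dilation. For $t$ near $1$ we have $|W(\zeta)|\le c_t|W(t\zeta)|$ on $\mathbb T$, where $c_t\to1$ as $t\to1$. This is clear for the factors of $W$ whose zeros or poles lie off $\mathbb T$. For a zero $z_0\in\mathbb T$ it follows from
$$
|t\zeta-z_0|^2=t|\zeta-z_0|^2+(1-t)^2 .
$$
Therefore
$$
\|(G-h)W\|_{\mathcal H_\infty}\le c_t\beta+\|W\|_{\mathcal H_\infty}\max_{\zeta\in\mathbb T}|G(\zeta)-G(t\zeta)| .
$$
The right side tends to $(1+\delta)\gamma$ as $t\to1$ and $\varepsilon\to0$, while the bound on the order stays fixed.

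Finally, let $F(s)=1/(1+\varepsilon's)$ with $\varepsilon'>0$. The model $Fh$ is strictly proper and has at most one more state than $h$. We have
$$
G-Fh=F(G-h)+(1-F)G .
$$
Here $|F|\le1$ on the imaginary axis, and $\|(1-F)G\|_{\mathcal H_\infty}\to0$ as $\varepsilon'\to0$. Letting $\gamma\downarrow e_2(r)$ proves (2). $\square$

Optimality of the $H_i$ was not used. Any method that completes step (b) at a level $\gamma$ in every round leads to a weighted-$\mathcal H_\infty$ error bound arbitrarily close to $(1+\delta)\gamma$.

### 2.5 Several inputs and outputs

Now let $G$ be a real, stable, strictly proper transfer matrix with $\ell$ entries, and define $\Sigma_r$ by McMillan degree. Let $W_o$ and $W_i$ be real, stable, proper rational matrices of compatible sizes, and put $E_H=W_o(G-H)W_i$. We describe an input by a probability measure $\lambda$ on pairs $(\omega,v)$, where $\omega\in\mathbb R\cup\{\infty\}$ and $v$ is a complex unit vector. This represents a sinusoid with random frequency and direction. Define
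$$
e_\infty(r)=\inf_{H\in\Sigma_r}\|E_H\|_{\mathcal H_\infty},\qquad
\hat e_2(r)^2=\sup_\lambda\inf_{H\in\Sigma_r}\int\|E_H(\imath\omega)v\|^2\,d\lambda .
$$
Again $\hat e_2(r)\le e_\infty(r)$.

**Theorem 7.** *For $r\ge1$ and $0<\delta\le1$, we have $e_\infty(m)\le(1+\delta)\hat e_2(r)$ whenever $m\ge C(\ell^3r/\delta)\log(2\ell r/\delta)$.*

**Proof.** Let $\gamma>\hat e_2(r)$. The functions $\|E_H(\imath\omega)v\|^2$, $H\in\Sigma_r$, are continuous on a compact space. Their convex hull meets the open convex set $\{F:\max F<\gamma^2\}$. Otherwise the Hahn–Banach theorem would give a probability measure under which each of them has integral at least $\gamma^2$. So there is a random $H\in\Sigma_r$, with finitely many values, such that $\mathbb E\|E_H(\imath\omega)v\|^2<\gamma^2$ for all $(\omega,v)$.

Apply Theorem 5 to the column of entries of $H$. For unit vectors $u,v$ and fixed $\omega$, the map $X\mapsto u^*W_oXW_iv$ is a linear functional of those entries. The calculation in Corollary 6, applied to this functional, gives
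$$
|u^*E_h(\imath\omega)v|\le(1+\delta)\gamma+\sqrt\eta\,\|W_o\|_{\mathcal H_\infty}\|W_i\|_{\mathcal H_\infty}.
$$
Make $h$ real and strictly proper as before. Its McMillan degree as a matrix is at most $\ell$ times its degree. Let $\eta\to0$ and $\gamma\downarrow\hat e_2(r)$. $\square$

## 3 Examples

We return to SISO systems.

### 3.1 A system with separated time scales

**Proposition 8.** *Let $2\le r\le m$ and $W=1$. For each $\varepsilon>0$ there is a $G\in\Sigma_{m+2}$ with*
$$
e_\infty(m)\ge1-\varepsilon,\qquad e_2(r)^2\le1-\frac{r-1}{m+2}+\varepsilon .
$$

**Proof.** Put $n=m+2$ and $a_j=\rho^j$, and let $\rho\to\infty$. With $F_0=0$ and $F_j=a_j/(s+a_j)$, define
$$
G=\sum_{j=1}^n(-1)^j(F_j-F_{j-1}).
$$
The Hankel operator of $F_j$ is half the orthogonal projection onto the unit vector $\sqrt{2a_j}\,e^{-a_jt}$ in $L^2(0,\infty)$. These vectors are asymptotically orthogonal. For $j<n$, the coefficient of $F_j$ in $G$ is $\pm2$. So $m+1$ Hankel singular values of $G$ tend to $1$, and $e_\infty(m)\ge1-o(1)$.

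Let $H$ be the part of the sum indexed by a uniformly random cyclic block of $r-1$ consecutive indices. It involves at most $r$ nonzero $F_j$, so $H\in\Sigma_r$.

Given $\omega$, let $a_j$ be nearest to $|\omega|$ on a logarithmic scale, taking $j=1$ if $\omega=0$. Up to signs and errors that are $o(1)$ uniformly in $\omega$, the only nonzero summands of $G(\imath\omega)$ are $F_j$ and, if $j<n$, $1-F_j$. These two numbers are in quadrature, and their squared moduli add to $1$. Each summand is omitted from $H$ with probability $1-(r-1)/n$. Hence
$$
\mathbb E|G-H|^2\le1-(r-1)/n+o(1)
$$
uniformly in $\omega$. Integrating against $|V|^2d\omega/2\pi$ gives the bound on $e_2(r)$. $\square$

For $m=r$, the supremum of $e_\infty(r)/e_2(r)$ over $G$ is thus at least $\sqrt{(r+2)/3}$. For $r\ge2$ and $0<\delta\le1$, the inequality $e_\infty(m)\le(1+\delta)e_2(r)$ can hold for all $G$ only if
$$
m\ge r-3+\frac{r-1}{3\delta}.
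$$
The order in Theorem 1 is therefore optimal in both $r$ and $\delta$, up to the logarithmic factor.

### 3.2 Controller reduction

**Corollary 9.** *Let a stable, strictly proper controller $G$ internally stabilize a real, proper rational plant $P\ne0$. Put $W=P/(1+PG)$, and let $r$, $\delta$ and $m$ be as in Theorem 1. At least one of the following holds.*

1. *Some $H\in\Sigma_m$ satisfies (1), and so stabilizes $P$.*
2. *There is one shaping filter $V$ such that $\|G-H\|_{\mathcal H_2(WV)}>1-\delta$ for every $H\in\Sigma_r$.*

**Proof.** If $(1+\delta)e_2(r)<1$, Theorem 1 gives the first alternative. Otherwise $e_2(r)\ge1/(1+\delta)>1-\delta$, which gives the second. $\square$

In the second case, a single input spectrum shows that no stable controller of order $r$ satisfies (1) with margin $\delta$. The order $m$ in the first case is independent of the orders of the plant and of the original controller.

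## 4 Conclusions

For stable SISO systems and stable rational weights,
$$
\frac{e_\infty(m)}{1+\delta}\le e_2(r)\le e_\infty(r),\qquad m=O\Big(\frac r\delta\log\frac{2r}\delta\Big).
$$
This justifies using weighted-$\mathcal H_2$ reduction for a weighted-$\mathcal H_\infty$ specification, provided that the weight is adapted and the resulting models are merged.

The constant in the order bound is large, and we have not tried to optimize it. The number of weighted-$\mathcal H_2$ problems in Algorithm 1 is finite but depends on the data. It remains open whether the logarithm can be removed, and whether the merging step can be carried out efficiently for large systems.
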